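\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rest}{\mathcal{R}_{\mathrm{est}}}
\newcommand{\Ropt}{\mathcal{R}_{\mathrm{opt}}}

\title{Sharp Conditions and Minimax Rates for Optimizing Tail Dependence with a Smooth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Keywords:} tail dependence, angular measure, smooth threshold, ranks, model search, minimax rate

\begin{abstract}
Russell et al.\ (2016) search for the drivers of extreme ozone by optimizing a smooth-threshold estimator of tail dependence over linear combinations of covariates.
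Their theory gives sufficient conditions for consistency at one fixed combination with known margins.
We find the exact condition, and then analyze the whole search.
Suppose that at most $s$ of $p$ covariates enter a model and that effectively $k$ of $n$ observations are extreme.
For any monotone weight function, the rank-based estimator of the angular measure has error at most of order
$[\{s\log(ep/s)+(s-1)\log(n/k)\}/k]^{1/2}$, plus bias, uniformly over all models and coefficients.
For $s\ne2$ no estimator improves on this rate.
Finding the best combination can be strictly easier than estimating all of them.
A refitting step replaces $n/k$ by $k/s$, and consistent optimization is possible exactly when $k/\{s\log(ep/s)\}\to\infty$.
We also determine the minimax rate of optimization when $s\neq2$, the bias is negligible, and either $k\ge s^4$ or $p\ge s^2$.
\end{abstract}

\section{Introduction and Motivation}

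The weather that produces the most extreme ozone days need not be the weather that best explains ozone on average.
To identify it, \citet{russell2016} look for the linear combination of meteorological covariates that has the strongest tail dependence with the response.
Their objective function is computed from an estimate of the angular measure in which the usual exceedance indicator is replaced by a smooth weight.
Their main theoretical result is that this estimate is consistent if the weight approaches a hard threshold sufficiently fast.

That result concerns a single regularly varying pair that is observed directly.
In the application the margins are estimated, and the pair is chosen as the best among thousands of covariate sets and a continuum of coefficients.
Consistency for each fixed pair does not control the error for the chosen one.
We ask how many extreme observations such a search requires.

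The answer depends on the task.
The first task is to estimate the angular measures of all combinations of $s$ out of $p$ covariates simultaneously.
Our main result bounds the error of the smooth-threshold estimator for this task, for every monotone weight and with margins estimated by ranks.
A matching lower bound shows that, for $s\ge3$, the number $k$ of extremes has to dominate $s\log(ep/s)+s\log(n/k)$.
The customary conditions $k\to\infty$ and $k/n\to0$ are therefore not enough in the worst case, even with three covariates.
The second task is only to find a nearly optimal combination.
Here it is necessary and sufficient that $k$ dominate $s\log(ep/s)$, and we give a procedure that succeeds under this condition.

Much is known about the empirical angular measure of a fixed vector with a hard threshold.
\citet{einmahl2001} and \citet{einmahl2009} prove asymptotic normality of the bivariate rank-based estimator.
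\citet{clemencon2023} obtain finite-sample bounds of order $k^{-1/2}\log k$ over classes of sets in any fixed dimension.
For tail dependence functions, \citet{goix2015} give concentration inequalities, and \citet{bucher2026} give linearizations that hold uniformly over large finite collections of coordinates.
In our problem each of infinitely many coefficient vectors has its own marginal distribution and its own ranks, and this is the origin of the term in $\log(n/k)$.

The closest work on optimization is that of \citet{legrand2021}, who prove consistency of an empirically optimal linear classifier of extremes, and \citet{bobbia2026}, who characterize optimal homogeneous predictors and estimate them consistently.
Both consider a fixed number of heavy-tailed covariates.
\citet{clemencon2007} and \citet{kar2015} give uniform bounds for related ranking criteria in which a fixed fraction of the sample is selected.
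We allow that fraction to vanish and $p$ and $s$ to grow, we assume nothing about the marginal tails, and we prove lower bounds.
We know of no earlier minimax result for either task.

Section~\ref{sec:single} gives the exact consistency condition for a single pair.
Section~\ref{sec:search} contains the uniform bound and the refitting procedure.
Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:disc} discusses what remains open.
All proofs are in the Supplementary Materials at the end.
The letters $C$ and $c$ denote positive universal constants whose values may change.

\section{Dependence in the Tail of a Single Pair}\label{sec:single}

\subsection{Regular Variation and Summary Parameters}

For a nonzero random vector $Z\in[0,\infty)^2$, let $R=\|Z\|=Z_1+Z_2$ and $W=Z_1/R$.
We call $Z$ regularly varying with angular measure $H$ if $R$ has a regularly varying tail and the law of $W$ given $R>r$ converges weakly to $H$ as $r\to\infty$ \citep{resnick2007}.
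Unit Pareto and unit Fr\'echet margins lead to the same $H$, and for both $P(R>r)\sim2/r$.
The summary used by \citet{russell2016} and the tail dependence coefficient are then
\[
\gamma=\int|2w-1|\,dH(w),\qquad
\chi=\lim_{r\to\infty}rP(Z_1>r,Z_2>r)=2\int\min(w,1-w)\,dH(w).
\]
Hence $\gamma=1-\chi$, and small $\gamma$ means strong dependence.

Let $\cK$ be the set of $1$-Lipschitz functions from $[0,1]$ to $[0,1]$.
For finite measures on $[0,1]$ write $\mu(\kappa)=\int\kappa\,d\mu$ and
\[
d(\mu,\mu')=\sup_{\kappa\in\cK}|\mu(\kappa)-\mu'(\kappa)|.
\]
On probability measures $d$ is the Wasserstein distance, which metrizes weak convergence.
An error $x$ in $d$ causes an error of at most $2x$ in $\gamma$.

\subsection{Consistency with a Smooth Threshold}

A \emph{weight function} is a nondecreasing $\delta:[0,\infty)\to[0,1]$ that is not identically zero.
Given independent copies $(R_t,W_t)$ of $(R,W)$, the smooth-threshold estimator is
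\begin{equation}\label{eq:Hhat}
\hat H(\cdot)=\frac{\sum_{t=1}^n\delta(R_t)\,\I\{W_t\in\cdot\}}{\sum_{t=1}^n\delta(R_t)}.
\end{equation}
If the denominator vanishes, $\hat H$ is an arbitrary fixed probability measure.
We absorb the threshold into $\delta$, so that a hard threshold at $r$ is $\delta(z)=\I\{z>r\}$.

\begin{proposition}\label{prop:single}
Fix a law for $R$ with a regularly varying tail, and let $\delta_n$ be weight functions with $nE\delta_n(R)\to\infty$.
Then $d(\hat H,H)\to0$ in probability for every regularly varying $Z$ with this radial law if and only if
\begin{equation}\label{eq:origin}
\delta_n(M)/E\delta_n(R)\to0\qquad\text{for every }M>0.
\end{equation}
\end{proposition}

The hypothesis $nE\delta_n(R)\to\infty$ holds automatically in the setting of \citet{russell2016}, where the rescaled weights converge to a hard threshold at an intermediate quantile.
Such convergence is neither necessary nor sufficient for consistency.
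Take Fr\'echet margins and thresholds with $r_n\to\infty$ and $r_n/n\to0$.
The weights $z^2/(z^2+r_n^2)$ never become hard, yet they satisfy \eqref{eq:origin} because $E\delta_n(R)\ge c/r_n$.
By the same bound, the Gaussian weights $\Phi\{(z-r_n)/\sigma_n\}$ used in the ozone study satisfy \eqref{eq:origin} if $\sigma_n\le r_n/\sqrt{2\log r_n}$.
With $\sigma_n=r_n/\sqrt{\log r_n}$ they still become hard, but \eqref{eq:origin} fails, since
$E\delta_n(R)\le\delta_n(r_n^{3/4})+Cr_n^{-3/4}\sim\delta_n(0)$.

\section{Procedures for Searching the Model Space}\label{sec:search}

Let $(X_t,Y_t)$, $t=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$.
The coordinates of $X$ may include interactions and other fixed transformations.
For $1\le s\le p$, let $\cB_s$ be the set of nonzero $\beta\in\mathbb R^p$ with at most $s$ nonzero entries.
Suprema and infima over $\beta$ refer to this set.

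We assume that $Y$ and each $\beta^TX$ have continuous distribution functions $F_Y$ and $F_\beta$, and we put
\[
U_\beta=1-F_\beta(\beta^TX),\qquad V=1-F_Y(Y),\qquad Z_\beta=(1/U_\beta,\,1/V).
\]
We also assume that each $Z_\beta$ is regularly varying.
The quantities $R_\beta$, $W_\beta$, $H_\beta$, $\gamma_\beta$ and $\chi_\beta$ are then defined as in Section~\ref{sec:single}.

\subsection{Estimating and Optimizing Tail Dependence}

Define the normalized ranks
\[
\hat U_{t,\beta}=\frac{\#\{i:\beta^TX_i\ge\beta^TX_t\}}{n+1},\qquad
\hat V_t=\frac{\#\{i:Y_i\ge Y_t\}}{n+1}.
\]
Let $\hat H_\beta$ be the estimator \eqref{eq:Hhat} computed from the Fr\'echet scores
\[
\hat Z_{t,\beta}=\bigl(-1/\log(1-\hat U_{t,\beta}),\ -1/\log(1-\hat V_t)\bigr),
\]
and let $\hat\gamma_\beta=\int|2w-1|\,d\hat H_\beta(w)$.
The \emph{known-margin version} uses $U_{t,\beta}$ and $V_t$ in place of the ranks.

Regular variation says that $\mu_{\beta,\rho}=\frac\rho2P(R_\beta>\rho,\,W_\beta\in\cdot)$ tends to $H_\beta$.
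We measure the bias at threshold $r$ by
\[
B(r)=\min(1,1/r)+\sup_\beta\sup_{\rho\ge r/2}d(\mu_{\beta,\rho},H_\beta).
\]
This function is nonincreasing, and it is at most $3$ because $P(R_\beta>\rho)\le4/\rho$.

Every weight function is a mixture of hard thresholds.
For $0<a<1$ the set $I_a=\{z:\delta(z)>a\}$ is a half-line with left endpoint $r_a$, where $r_a=\infty$ if $I_a$ is empty, and
\begin{equation}\label{eq:layer}
\delta(z)=\int_0^1\I\{z\in I_a\}\,da.
\end{equation}
With $\tau_a=\min(1,1/r_a)$, define the effective number of extremes and the average bias by
\[
k=n\int_0^1\tau_a\,da=n\int_1^\infty\frac{\delta(z)}{z^2}\,dz,\qquad
\bar B=\frac nk\int_0^1\tau_aB(r_a)\,da.
\]
A hard threshold at $r\ge1$ has $k=n/r$ and $\bar B=B(r)$.
The size of the search enters through
\[
\Lambda(x)=s\log(ep/s)+(s-1)\log x,\qquad x\ge1.
\]

\begin{theorem}\label{thm:main}
For all $n$, $p$ and $s$ and every weight function, both the rank-based and the known-margin estimators satisfy
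\begin{equation}\label{eq:main}
E\sup_\beta d(\hat H_\beta,H_\beta)\le C\left(\sqrt{\frac{\Lambda(n/k)}{k}}+\bar B\right).
\end{equation}
If $\hat\beta$ minimizes $\hat\gamma_\beta$, a bound of the same form holds for $E(\gamma_{\hat\beta}-\inf_\beta\gamma_\beta)$.
Both statements remain true if $\beta$ is restricted to a subset of $\cB_s$, here and in the definition of $B$.
\end{theorem}

The measures $H_\beta$ are arbitrary.
They may have atoms or mass at the endpoints, so asymptotic independence is included.
Splitting the integral for $\bar B$ at $r_a=M$ gives
\[
\bar B\le B(M)+3(n/k)\,\delta(M).
\]
Moreover $k/n\le E\delta(R_\beta)\le4k/n$.
So \eqref{eq:origin} implies $\bar B\to0$ whenever regular variation is uniform over the search, meaning that $B(M)\to0$.
For a single pair, take $p=s=1$ and the subset $\{1\}$.
Uniformity is then automatic, and \eqref{eq:main} gives consistency under \eqref{eq:origin} with estimated margins, at the rate $k^{-1/2}+\bar B$.

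\subsection{Refitting the Selected Model}

The term in $\log(n/k)$ arises because a search can find a direction in which, by chance, few observations have a large score and a moderate response.
We can limit this effect by replacing the selected coefficients with a canonical solution.

In this subsection $k$ is an integer.
Let $I$ index the $k$ largest responses, and put
\[
K_\beta=\{t:(n+1)\hat U_{t,\beta}\le k\},\qquad \hat\chi_\beta=|I\cap K_\beta|/k.
\]
Let $\hat\beta\in\cB_s$ be the output of any search, with support $S$.
If $I\cap K_{\hat\beta}$ is empty, set $\tilde\beta=\hat\beta$.
Otherwise let $(\tilde\beta,\tilde b)$ minimize $\|\beta\|_2^2+b^2$ over $b\in\mathbb R$ and vectors $\beta$ supported in $S$, subject to
\begin{equation}\label{eq:svm}
\beta^TX_t\ge b+1\quad(t\in I\cap K_{\hat\beta}),\qquad
\beta^TX_t\le b\quad(t\notin I\cup K_{\hat\beta}).
\end{equation}
This is a support vector machine fitted to the observations that $\hat\beta$ classifies correctly.
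It is feasible because $\hat\beta$ strictly separates $K_{\hat\beta}$ from its complement.
If $k\le n/2$, both groups of constraints are present, so $\tilde\beta\ne0$.
The relevant bias is now
\[
B_\chi(\rho)=\sup_\beta|\chi_{\beta,\rho}-\chi_\beta|,\qquad
\chi_{\beta,\rho}=\rho P(U_\beta<1/\rho,\,V<1/\rho).
\]

\begin{theorem}\label{thm:refit}
Let $2\le s\le k\le n/2$.
For every data-dependent $\hat\beta\in\cB_s$,
\[
E(\hat\chi_{\hat\beta}-\chi_{\tilde\beta})_+\le C\sqrt{\frac{\Lambda(k/s)}k}+B_\chi(n/k).
\]
If $\hat\beta$ maximizes $\hat\chi_\beta$, then
\[
E\bigl(\gamma_{\tilde\beta}-\inf_\beta\gamma_\beta\bigr)\le C\sqrt{\frac{\Lambda(k/s)}k}+2B_\chi(n/k).
\]
\end{theorem}

The stochastic term no longer depends on $n$.
The first inequality applies to the smooth-threshold minimizer, and also to an incomplete search such as simulated annealing.
It says that the refitted model nearly attains, in the population, the value of $\hat\chi$ that the search attained in the sample.

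The proof adapts the counting argument of \citet{clarkson1989}.
Bounds of this kind for convex programs with discarded constraints are due to \citet{matousek1995} and \citet{campi2011}.
\citet{bousquet2020} showed that the support vector machine removes a logarithmic factor in separable classification.

\section{Worst-Case Study}\label{sec:lower}

\subsection{Description of the Distributions}

Lower bounds are trivial if the bias may be large, so we work in a class where it is very small.
Let $\cP(r)$ consist of the laws of $(X,Y)$ that satisfy the assumptions of Section~\ref{sec:search} and
\[
\sup_\beta d(\mu_{\beta,\rho},H_\beta)\le100/\rho,\qquad B_\chi(\rho)\le100/\rho
\qquad\text{for all }\rho\ge r/2.
\]
A bias of order $1/\rho$ already arises from exchanging Pareto and Fr\'echet margins.
The minimax risks for our two tasks are
\[
\Rest=\inf_{\check H}\sup_{\cP(r)}E\sup_\beta d(\check H_\beta,H_\beta),\qquad
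\Ropt=\inf_{\check\beta}\sup_{\cP(r)}E\bigl(\gamma_{\check\beta}-\inf_\beta\gamma_\beta\bigr).
\]
The infima run over all estimators $(\check H_\beta)_{\beta\in\cB_s}$ and all estimators $\check\beta$ with values in $\cB_s$.

\subsection{Lower Bounds and Minimax Rates}

\begin{theorem}\label{thm:lower}
Let $r\ge128$ and $k=n/r$.
For every $s$, both $\Rest$ and $\Ropt$ are at least $c\min\{1,\sqrt{s\log(ep/s)/k}\}$.
If $s\ge3$ and $x=\max\{1,\min(r,k/s^3)\}$, then
\[
\Rest\ge c\min\left\{1,\sqrt{\frac{\Lambda(r)}k}\right\},\qquad
\Ropt\ge c\min\left\{1,\sqrt{\frac{\Lambda(x)}k}\right\}.
\]
\end{theorem}

A logarithm of the inverse probability is known to be needed in uniform relative error bounds for general Vapnik--Chervonenkis (VC) classes \citep{li2001}; see also \citet{kontorovich2026} on halfspaces.
Theorem~\ref{thm:lower} shows that it persists for limiting tail quantities when every linear combination has negligible bias, and that a logarithm persists for optimization too.

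\begin{corollary}\label{cor:rates}
Let $k\le n/128$ be a positive integer and $r=n/k$.
Write $\asymp$ for equality up to universal constant factors.
\begin{enumerate}
\item[(i)] If $s\ne2$ and $k\le n^{2/3}$, then $\Rest\asymp\min\{1,\sqrt{\Lambda(n/k)/k}\}$.
This rate is attained by the rank-based estimator with any weight that vanishes below $r$ and has $\delta(2r)\ge1/2$.
\item[(ii)] If in addition $k\ge s$, and either $k\ge s^4$ or $p\ge s^2$, then
\[
\Ropt\asymp\min\left\{1,\sqrt{\frac{\Lambda(\min\{n/k,\,k/s\})}k}\right\}.
\]
\item[(iii)] Let $p$, $s$ and $k$ vary with $n$ so that $k/n\to0$.
Then $\Ropt\to0$ if and only if $k/\{s\log(ep/s)\}\to\infty$.
If $s\ne2$, then $\Rest\to0$ if and only if $k/\Lambda(n/k)\to\infty$.
\end{enumerate}
\end{corollary}

Consider three covariates, with $s=p=3$.
If $k$ is of order $n^a$ with $0<a<2/3$, both risks are of order $\sqrt{(\log n)/k}$.
The smooth-threshold method is then optimal for both tasks, and no method attains the single-pair rate $k^{-1/2}$.
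If $k$ is of order $\log n$, no estimator is uniformly consistent over the class, yet the refitted coefficients are asymptotically optimal.

\section{Summary and Discussion}\label{sec:disc}

For one pair, a smooth threshold gives a consistent estimator exactly under condition \eqref{eq:origin}.
Over a search of all sparse linear combinations, the same estimator computed from ranks attains the minimax rate, and the shape of the weight enters the bound only through $k$ and $\bar B$.
When extremes are too few for uniform estimation, refitting can still find a nearly optimal model.

Two gaps remain in the rates.
For $s=2$ we do not know whether the terms $\log(n/k)$ and $\log(k/s)$ are needed.
When $k<s^4$ and $p<s^2$, our upper and lower stochastic terms for $\Ropt$ may differ by a factor of order $\sqrt{\log s}$.
The lower bounds are worst-case statements, proved with very heavy-tailed laws that depend on $n$, so faster rates may hold in particular models.

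Our assumptions also differ in some respects from the ozone analysis.
We take the observations to be independent and the covariates as given, so an initial transformation of the covariates to in-sample normal scores is not covered.
\citet{russell2016} use $\Phi$ as the distribution function of the standardized linear combination.
The known-margin part of Theorem~\ref{thm:main} covers that choice when it is exact.
The rank-based part needs no such assumption, but its objective function is not smooth in $\beta$.
We do not address the computational cost of global optimization.

\appendix
\section*{Supplementary Materials}

We write $P_n$ for the empirical measure and identify sets with their indicators.
The classes below are indexed by Euclidean parameters, and we omit the routine measurability checks.

\section{Proof of Proposition~\ref{prop:single}}

Put $m_n=E\delta_n(R)$.
For $\kappa\in\cK$, the variance of $(nm_n)^{-1}\sum_t\delta_n(R_t)\kappa(W_t)$ is at most $1/(nm_n)$.
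Applying this also to $\kappa=1$ gives
\[
\hat H(\kappa)-E\{\delta_n(R)\kappa(W)\}/m_n\to0\quad\text{in probability}.
\]
In \eqref{eq:layer}, the values of $a$ with $r_a<M$ have Lebesgue measure at most $\delta_n(M)$.
A closed half-line is a decreasing limit of open ones, so
\[
\left|\frac{E\{\delta_n(R)\kappa(W)\}}{m_n}-H(\kappa)\right|
\le\frac{\delta_n(M)}{m_n}+\sup_{r\ge M/2}\bigl|E\{\kappa(W)\mid R>r\}-H(\kappa)\bigr|.
\]
Under \eqref{eq:origin}, let $n\to\infty$ and then $M\to\infty$.
Sufficiency follows because $\cK$ is compact in the supremum norm.

For necessity, fix $M$ and choose $M'$ with $q=P(M<R\le M')>0$.
Let $W=1$ if $R\le M'$ and $W=1/2$ otherwise.
For $\kappa(w)=|w-1/2|$ we have $H(\kappa)=0$ and $E\{\delta_n(R)\kappa(W)\}\ge q\delta_n(M)/2$.
Consistency therefore forces $\delta_n(M)/m_n\to0$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Empirical Process Bounds}

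We use the following inequality \citep[Corollary~5.1]{cck2014}.
Suppose that the functions $g$ in a class satisfy $|g|\le1$ and $Pg^2\le\sigma^2\le1$.
Suppose also that, for every probability measure $Q$ and every $0<x\le1$, the class is covered by $(A/x)^v$ balls of radius $x$ in $L_2(Q)$, where $A\ge e$ and $v\ge1$.
Then
\begin{equation}\label{eq:cck}
E\sup_g|P_ng-Pg|\le C\bigl(\sigma\sqrt{D/n}+D/n\bigr),\qquad D=v\log(A/\sigma).
\end{equation}
A class of sets of VC dimension at most $v$ is covered by $(C/x)^{2v}$ such balls \citep{haussler1995}.

Let $\mathcal A$ consist of the sets $\{\beta^Tx\ge b\}$ and $\{y\ge b\}$ with $\beta\in\cB_s$ and $b\in\mathbb R$.
For $u>0$ put
\[
\Delta(u)=\sup\Bigl\{\Bigl|\frac n{n+1}P_n(A)-P(A)\Bigr|:A\in\mathcal A,\ P(A)\le u\Bigr\}.
\]

\begin{lemma}\label{lem:ep}
(a) If $x\ge1$ and $u\ge1/x$, then $E\Delta(u)\le C\{\sqrt{u\Lambda(x)/n}+\Lambda(x)/n\}$.

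(b) Let $g_1,\dots,g_N:[0,1]^2\to[-1,1]$ be $L$-Lipschitz in the first argument, with $L\ge1$.
Suppose that $Eg_i(U_\beta,V)^2\le\sigma^2\le1$ for all $i$ and $\beta$.
Then, with $D=\Lambda(L/\sigma)+\log N$,
\[
E\sup_{i,\beta}|(P_n-P)g_i(U_\beta,V)|\le C\bigl(\sigma\sqrt{D/n}+D/n\bigr).
\]
\end{lemma}

\begin{proof}
In (a) we may take $u\le1$.
We may also drop the factor $n/(n+1)$, at a cost of at most $1/n$.

Let $s\ge2$, so that $s\log(epx/s)\le2\Lambda(x)$.
The class $\mathcal A$ is a union of $\binom ps+1$ classes of VC dimension at most $s+1$.
Hence \eqref{eq:cck} applies with $A=Cp/s$, $v=4s$ and $\sigma^2=u$, which proves (a).

For (b), view $U_\beta$ as the function $x\mapsto P(\beta^TX\ge\beta^Tx)$, and let $A_\beta=\{(x,x'):\beta^T(x'-x)\ge0\}$.
With $P_X$ the law of $X$, Jensen's inequality gives, for every $Q$,
\[
\|U_\beta-U_{\beta'}\|_{L_2(Q)}^2\le(Q\otimes P_X)(A_\beta\triangle A_{\beta'}).
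\]
For a fixed support, the sets $A_\beta$ have VC dimension at most $s$.
The class in (b) therefore has covering numbers at most $N\{CLp/(sx)\}^{2s}$ at radius $x$.
Now apply \eqref{eq:cck} with $v=2s$ and $A=CN^{1/(2s)}Lp/s$.

If $s=1$, the class in (b) has at most $2pN$ members, and Bernstein's inequality with a union bound suffices.
In (a) we have a maximum of $2p+1$ variables of the form $\sup_{w\le u}|F_n(w)-w|$, where $F_n$ is a uniform empirical distribution function.
Each exceeds $y$ with probability at most $2\exp\{-cny^2/(u+y)\}$.
For $u\le1/2$ this follows from Bernstein's bound and Doob's inequality for the martingale $\{F_n(w)-w\}/(1-w)$.
For $u>1/2$ it follows from the Dvoretzky--Kiefer--Wolfowitz inequality.
A union bound completes the proof.
\end{proof}

We now drop $\beta$ from the notation for individual observations.
Let $(\hat R_t,\hat W_t)$ be the polar coordinates of $\hat Z_t$.
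Both versions of the estimator satisfy, simultaneously for all $\beta$,
\begin{equation}\label{eq:basic}
|\hat U_t-U_t|\le\Delta(U_t),\qquad
1/\hat U_t-1\le\hat Z_{t,1}\le1/\hat U_t,\qquad
P_n(U\le u)\le2\{u+\Delta(u)\},
\end{equation}
and likewise in the second coordinate.
The second relation follows from $u\le-\log(1-u)\le u/(1-u)$.
A radius of at least $\rho$ requires a coordinate of at least $\rho/2$, and at most $(n+1)u$ normalized ranks are less than or equal to $u$.
Therefore
\begin{equation}\label{eq:count}
\max\{P_n(R\ge\rho),\,P_n(\hat R\ge\rho)\}\le8/\rho+4\Delta(2/\rho),\qquad\rho>0.
\end{equation}

\subsection{A Single Threshold}

\begin{lemma}\label{lem:hard}
Let $r\ge1$ and suppose that $\varepsilon=\sqrt{r\Lambda(r)/n}\le1$.
Let $I$ be $(r,\infty)$ or $[r,\infty)$, and put $\hat\mu_\beta=\frac r2P_n(\hat R\in I,\,\hat W\in\cdot)$.
Then
\[
E\sup_\beta d(\hat\mu_\beta,H_\beta)\le C\{\varepsilon+B(r)\}.
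\]
\end{lemma}

\begin{proof}
Write $B=B(r)$ and
\[
\eta=\sup_{u>0}\frac{\Delta(u)}{\max\{u,1/(2r)\}}
\le2\sum_{j\ge0}\frac{\Delta(2^{j-1}/r)}{2^{j-1}/r}.
\]
Lemma~\ref{lem:ep}(a) with $x=2r$ gives $E\eta\le C\varepsilon$.
By \eqref{eq:count}, the mass of $\hat\mu_\beta$ is at most $4+4\eta$, and hence so is $d(\hat\mu_\beta,H_\beta)$.
This proves the lemma if $\varepsilon+B>1/32$.
It also shows that the event $\{\eta>1/32\}$ contributes at most $CE\eta$.

Assume then that $\varepsilon+B\le1/32$, so that $r\ge32$, and work on $\mathcal E=\{\eta\le1/32\}$.
Let $J$ be the largest integer with $2^{-J}\ge\varepsilon+B$.
Since $J\le\log_2(1/\varepsilon)$, we have $J^3\varepsilon\le C$.

\emph{Step 1: the angles.}
Let
\[
\Theta=\sup_\beta\frac rn\sum_t\I\{R_t>r/2\}\,|\hat W_t-W_t|.
\]
Put $e_t=\min(1,|\hat U_t/U_t-1|)$, and define $e_t'$ in the same way from $V_t$.
If both are at most $1/2$, then $\|\hat Z_t-Z_t\|\le2(e_t+e_t')R_t+2$ by \eqref{eq:basic}.
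Since $|\hat W_t-W_t|\le\min\{1,2\|\hat Z_t-Z_t\|/R_t\}$, we obtain in all cases
\[
|\hat W_t-W_t|\le4(e_t+e_t')+4/R_t.
\]
If $U_t>1/r$, then $e_t\le\eta$.
Also $rP_n(R>r/2)\le17$ on $\mathcal E$, by \eqref{eq:count}.

For the remaining observations put $u_i=2^{-i}/r$.
At most $2n\{u_i+\Delta(u_i)\}$ of them have $u_{i+1}<U_t\le u_i$, and each of these has $e_t\le\min\{1,2\Delta(u_i)/u_i\}$.
Their contribution to $(r/n)\sum_te_t$ is thus at most $6r\Delta(u_i)$.
Those with $U_t\le u_J$ contribute at most $2\{2^{-J}+r\Delta(u_J)\}$.
The same bounds hold for $e_t'$, so on $\mathcal E$
\[
\Theta\le C\Bigl\{\eta+1/r+2^{-J}+\sum_{i=0}^Jr\Delta(u_i)\Bigr\}.
\]
As $\Lambda(2^ir)\le(1+i)\Lambda(r)$, Lemma~\ref{lem:ep}(a) gives
\[
rE\Delta(u_i)\le C\{2^{-i/2}\sqrt{1+i}\,\varepsilon+(1+i)\varepsilon^2\}.
\]
Summing yields $E(\Theta\,\I_{\mathcal E})\le C(\varepsilon+B)$.

\emph{Step 2: the radii.}
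We enclose the random exceedance region between deterministic ones, an idea that goes back to \citet{einmahl2001}.
For $2\le j\le J$ and $h=2^{-j}$, define two piecewise linear functions.
The function $\phi_j^+$ rises from $0$ at $(1-2h)r$ to $1$ at $(1-h)r$.
The function $\phi_j^-$ rises from $0$ at $(1+h)r$ to $1$ at $(1+2h)r$.
Both stay at $1$ until $r/h$, fall to $0$ at $2r/h$, and vanish elsewhere.
Set $\phi_1^\pm=0$.

For $j\ge2$ these functions agree with $\I\{\cdot>r\}$ outside $((1-2h)r,(1+2h)r]\cup(r/h,\infty)$.
We have $|P(R_\beta>\rho)-2/\rho|\le2B/\rho$ for $\rho\ge r/2$, and $B\le h$.
So $R_\beta$ falls in this set with probability at most $Ch/r$.
Together with $P(R_\beta>r/2)\le8/r$, this gives, for $\kappa\in\cK$ and $2\le j\le J$,
\begin{equation}\label{eq:pop}
\Bigl|\frac r2E\{\phi_j^\pm(R_\beta)\kappa(W_\beta)\}-H_\beta(\kappa)\Bigr|\le C2^{-j},\qquad
E(\phi_j^\pm-\phi_{j-1}^\pm)^2(R_\beta)\le\frac{C2^{-j}}r.
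\end{equation}

We claim that, whenever $h\ge4(\eta+1/r)$,
\begin{equation}\label{eq:sandwich}
\phi_j^-(R_t)\le\I\{\hat R_t\in I\}\le\phi_j^+(R_t)+\I\{R_t\ge r/h\}.
\end{equation}
Let $R_t^\circ=\min(1/U_t,2r)+\min(1/V_t,2r)$, and define $\hat R_t^\circ$ in the same way from $\hat U_t$ and $\hat V_t$.
By \eqref{eq:basic} and the definition of $\eta$,
\[
R_t^\circ/(1+\eta)\le\hat R_t^\circ\le R_t^\circ/(1-\eta).
\]
If $R_t\ge(1+h)r$, then $R_t^\circ\ge(1+h)r$, and so $\hat R_t\ge\hat R_t^\circ-2>r$.
If $R_t\le(1-h)r$, then $\hat R_t^\circ<r$.
In that case neither term of $\hat R_t^\circ$ is truncated, and $\hat R_t\le\hat R_t^\circ<r$.
This proves \eqref{eq:sandwich}.

\emph{Step 3: chaining.}
For $\ell\ge0$, the set $\cK$ contains a $2^{-\ell}$-net in the supremum norm with at most $\exp(C2^\ell)$ elements.
Let $\kappa_\ell$ be an element of this net nearest to $\kappa$, and set $\kappa_{-1}=0$.
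Put
\[
\Xi=\max_{2\le j\le J,\,\pm}\ \sup_{\beta,\kappa}\ r\,\bigl|(P_n-P)\{\phi_j^\pm(R_\beta)\kappa_J(W_\beta)\}\bigr|.
\]
Write both factors as telescoping sums.
The term with indices $(j,\ell)$ is $2^{2-\ell}g(U_\beta,V)$, where
\[
g(u,v)=2^{\ell-2}\,(\phi_j^\pm-\phi_{j-1}^\pm)\Bigl(\frac1u+\frac1v\Bigr)\,(\kappa_\ell-\kappa_{\ell-1})\Bigl(\frac v{u+v}\Bigr)
\]
and $g=0$ if $uv=0$.
For fixed $(j,\ell)$ there are at most $\exp(C2^\ell)$ such functions, all bounded by $1$.

They vanish unless $\rho=1/u+1/v\le2^{j+1}r$.
The derivatives in $u$ of $\rho$ and of $v/(u+v)$ are at most $\rho^2$ and $\rho$ in absolute value.
Hence $g$ is Lipschitz in $u$ with constant $L=C(2^{j+\ell}r)^3$.
By \eqref{eq:pop}, Lemma~\ref{lem:ep}(b) applies with $\sigma^2=\min(1,C2^{-j}/r)$ and $D\le Cj2^\ell\Lambda(r)$.
It follows that
\[
E\Xi\le C\sum_{j=2}^J\sum_{\ell=0}^J2^{-\ell}\bigl(\sqrt{j2^{\ell-j}}\,\varepsilon+j2^\ell\varepsilon^2\bigr)
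\le C(\varepsilon+J^3\varepsilon^2)\le C\varepsilon.
\]

\emph{Step 4: conclusion.}
On $\mathcal E$ we have $4(\eta+1/r)\le1/4$.
Take the largest $j\in\{2,\dots,J\}$ with $h=2^{-j}\ge4(\eta+1/r)$.
Then $h\le C(\eta+\varepsilon+B)$.

By \eqref{eq:sandwich}, $\hat R_t\in I$ implies $R_t>r/2$.
So replacing $\kappa(\hat W_t)$ by $\kappa_J(W_t)$ changes $\hat\mu_\beta(\kappa)$ by at most $\Theta+C2^{-J}$.
Multiply \eqref{eq:sandwich} by $\kappa_J(W_t)\ge0$ and sum over $t$.
By \eqref{eq:count}, $rP_n(R\ge r/h)\le8h+2\eta$.
Using \eqref{eq:pop}, we conclude that on $\mathcal E$
\[
\sup_\beta d(\hat\mu_\beta,H_\beta)\le\Theta+\Xi+C(\eta+\varepsilon+B).
\]
Taking expectations proves the lemma.
\end{proof}

\subsection{Mixing the Thresholds}

Let $\varepsilon^2=\Lambda(n/k)/k$.
We may assume that $\varepsilon\le1$.
For $\tau_a>0$ put
\[
\varepsilon_a^2=\frac{\Lambda(1/\tau_a)}{n\tau_a},\qquad
\hat\mu_{\beta,a}=\frac{P_n(\hat R\in I_a,\,\hat W\in\cdot)}{2\tau_a},\qquad
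d_a=\sup_\beta d(\hat\mu_{\beta,a},H_\beta).
\]
If $r_a<1$, then $d_a\le1\le B(r_a)$.
If $r_a\ge1$ and $\varepsilon_a\le1$, Lemma~\ref{lem:hard} applies.
If $\varepsilon_a>1$, then $r_a\ge n/k$, and \eqref{eq:count} gives $d_a\le4+2\Delta(2k/n)/\tau_a$.
In every case
\[
Ed_a\le C\{\varepsilon_a+B(r_a)\}+2E\Delta(2k/n)/\tau_a.
\]
By \eqref{eq:layer}, $\hat H_\beta$ is the normalization of $\bar\mu_\beta=\int_0^1(n\tau_a/k)\hat\mu_{\beta,a}\,da$.
The mixing weights $n\tau_a/k$ integrate to one, so
\[
E\sup_\beta d(\bar\mu_\beta,H_\beta)
\le\frac{C\sqrt n}k\int_0^1\sqrt{\tau_a\Lambda(1/\tau_a)}\,da+C\bar B+\frac{2n}kE\Delta(2k/n).
\]
The function $\tau\mapsto\sqrt{\tau\Lambda(1/\tau)}$, set to zero at $\tau=0$, is concave on $[0,1]$.
Jensen's inequality bounds the first term by $C\varepsilon$, and Lemma~\ref{lem:ep}(a) does the same for the last.
Finally,
\[
d(\hat H_\beta,\bar\mu_\beta)\le|1-\bar\mu_\beta(1)|\le d(\bar\mu_\beta,H_\beta).
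\]
This proves \eqref{eq:main}.
The claim about $\hat\beta$ follows from $\gamma_{\hat\beta}-\inf_\beta\gamma_\beta\le4\sup_\beta d(\hat H_\beta,H_\beta)$.
Nothing changes if $\beta$ is restricted to a subset. \qed

\section{Proof of Theorem~\ref{thm:refit}}

Put $\tau=k/n$, $N=n-k$ and $\lambda=\sqrt{\Lambda(k/s)/k}\ge\sqrt{s/k}$.
We may assume that $\lambda\le1/2$, so $k\ge4s$.
Let $v$ be the $k$th smallest of the $V_t$.
It has a beta distribution, and $E|v-\tau|\le C\tau/\sqrt k$.

Condition on $I$, on $v$ and on the index at which $v$ is attained.
The covariate vectors remain independent.
The other $k-1$ vectors indexed by $I$ have the law $P_1$ of $X$ given $V<v$.
The $N$ vectors outside $I$ have the law $P_0$ of $X$ given $V>v$.

The outcome $\hat\chi_{\hat\beta}=0$ contributes nothing to the first inequality.
Otherwise let $\mathcal H=\{x:\tilde\beta^Tx>\tilde b\}$.
This halfspace contains at least $k\hat\chi_{\hat\beta}$ of the observations in $I$, and at most $k(1-\hat\chi_{\hat\beta})$ of the others.

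\emph{Step 1: observations with an extreme response.}
Apply \eqref{eq:cck} with $\sigma=1$ to the sparse halfspaces and the $k-1$ vectors with law $P_1$.
The remaining vector costs at most $1/k$.
We obtain
\begin{equation}\label{eq:hit}
P_1(\mathcal H)\ge\hat\chi_{\hat\beta}-e_1,\qquad e_1\ge0,\quad Ee_1\le C\lambda.
\end{equation}

\emph{Step 2: the other observations.}
Condition also on $(X_t)_{t\in I}$.
Consider the pairs $(S,A)$ in which $S$ is a set of at most $s$ coordinates and $A$ is a nonempty subset of $I$ cut out by a halfspace in those coordinates.
By Sauer's lemma their number is at most
\[
\mathcal N=(ep/s)^s\{ek/(s+1)\}^{s+1}.
\]
The support of $\hat\beta$ and the set $I\cap K_{\hat\beta}$ form such a pair.

Fix $(S,A)$.
For $T\subset I^c$, consider the program \eqref{eq:svm} with the first constraints imposed on $A$ and the second on $T$.
If it is feasible, denote its unique solution by $\vartheta_T=(\beta_T,b_T)$.
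Call a feasible $T$ a \emph{basis} if no proper subset has the same solution.
Every feasible set contains a basis with the same solution.
By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem for cones, a basis has at most $s+1$ elements.
Each constraint of a basis is active, because deleting an inactive constraint does not change the solution of a convex program.

Almost surely, distinct bases have distinct solutions.
Indeed, suppose that $T\ne T'$ are bases with $\vartheta_T=\vartheta_{T'}$.
Neither contains the other.
Thus $T$ is nonempty, which forces $\beta_T\ne0$, and some $t\in T'\setminus T$ satisfies $\beta_T^TX_t=b_T$.
This has probability zero, since $X_t$ is independent of $\vartheta_T$ and $P_0$ gives no mass to such a hyperplane.

For a basis $T$, put
\[
f_T=P_0\{x:\beta_T^Tx>b_T\},\qquad m_T=\#\{t\in I^c:\beta_T^TX_t>b_T\}.
\]
Keep each index of $I^c$ independently with probability $q=\lambda^2$.
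With probability $q^{|T|}(1-q)^{m_T}$, the kept set contains $T$ and none of its $m_T$ violators, and it then has solution $\vartheta_T$.
These events are disjoint.
Summing over bases therefore gives
\begin{equation}\label{eq:kraft}
\sum_Tq^{s+1}(1-q)^{m_T}\le1\quad\text{almost surely}.
\end{equation}

Whether $T$ is a basis depends only on $X_T=(X_t)_{t\in T}$.
Given $X_T$, the count $m_T$ is binomial with parameters $N-|T|$ and $f_T$.
Since $1-\lambda f\le(1-qf)e^{-(\lambda-q)f}$ for $0\le f\le1$,
\[
E\{(1-\lambda)^{m_T}\mid X_T\}\,e^{(\lambda-q)(N-|T|)f_T}\le E\{(1-q)^{m_T}\mid X_T\}.
\]
Define
\[
\Omega=\max_{S,A,T}\bigl\{(1-\lambda)(Nf_T-s-1)-(1+\lambda)m_T\bigr\},
\]
where $T$ runs over the bases for $(S,A)$.
Using $1-\lambda\ge e^{-\lambda(1+\lambda)}$ and \eqref{eq:kraft}, we get $Ee^{\lambda\Omega}\le\mathcal Nq^{-(s+1)}$.
As $1/q\le k/s$ and $s\ge2$, Jensen's inequality yields
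\[
E\Omega_+\le\lambda^{-1}\log\{1+\mathcal Nq^{-(s+1)}\}\le C\Lambda(k/s)/\lambda=C\lambda k.
\]
The refitted solution equals $\vartheta_T$ for a basis with $m_T\le k(1-\hat\chi_{\hat\beta})$.
Since $(1+\lambda)/(1-\lambda)\le1+4\lambda$,
\begin{equation}\label{eq:false}
NP_0(\mathcal H)\le k(1-\hat\chi_{\hat\beta}+e_0),\qquad
e_0=4\lambda+\frac{s+1+2\Omega_+}k,\quad Ee_0\le C\lambda.
\end{equation}

\emph{Step 3: conclusion.}
For a fresh observation $(X,V)$, \eqref{eq:hit} and \eqref{eq:false} give
\begin{align*}
P(X\in\mathcal H,\,V<\tau)&\ge\tau(\hat\chi_{\hat\beta}-e_1)-2|v-\tau|,\\
P(X\in\mathcal H,\,V\ge\tau)&\le\tau(1-\hat\chi_{\hat\beta}+e_0)+2|v-\tau|.
\end{align*}
The events $\{X\in\mathcal H\}$ and $\{U_{\tilde\beta}<\tau\}$ are nested.
If the first lies in the second, then $\tau\chi_{\tilde\beta,1/\tau}\ge P(X\in\mathcal H,V<\tau)$.
Otherwise $\tau\chi_{\tilde\beta,1/\tau}\ge\tau-P(X\in\mathcal H,V\ge\tau)$.
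In both cases
\[
\chi_{\tilde\beta,1/\tau}\ge\hat\chi_{\hat\beta}-e_0-e_1-2|v-\tau|/\tau,
\]
which proves the first inequality.

Now fix $\beta$.
Almost surely $K_\beta$ has $k$ elements and is nested with $\{t:U_{t,\beta}<\tau\}$, whose size is binomial with mean $k$.
The two sets thus differ in at most $\sqrt k$ elements on average.
The same holds for $I$ and $\{t:V_t<\tau\}$.
The number of $t$ with $U_{t,\beta}<\tau$ and $V_t<\tau$ has variance at most $k$.
Hence $E|\hat\chi_\beta-\chi_{\beta,1/\tau}|\le3/\sqrt k$.
A maximizer therefore satisfies $E\hat\chi_{\hat\beta}\ge\sup_\beta\chi_\beta-B_\chi(n/k)-3/\sqrt k$.
The second inequality follows from the first and $\gamma=1-\chi$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}}

\subsection{A Family of Laws in $\cP(r)$}

We first build laws whose tail dependence is determined by the signs of linear forms.
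Let $Q$ and $Q_0$ be laws of a pair $(\xi,\zeta)$ with $\xi\in\mathbb R^p$, $\|\xi\|_2\le1$ and $\zeta=\pm1$.
Assume that under both
\begin{equation}\label{eq:logint}
\sup_{\|\beta\|_2=1}E\log(1/|\beta^T\xi|)<\infty.
\end{equation}
Suppose that $\theta=Q(\zeta=1)$ and all $m_\beta=Q(\beta^T\xi>0)$, $\beta\in\cB_s$, are at least $\lambda$, where $\lambda r\ge64$.
Put $z_0=\lambda r/32\ge2$.
Let $\Gamma$ be unit Pareto.
Given $\Gamma$, draw $(\xi,\zeta)$ from $Q$ if $\Gamma\ge z_0$ and from $Q_0$ otherwise, and set
\[
X=e^{L\Gamma}\xi,\qquad Y=\zeta\Gamma.
\]

\begin{lemma}\label{lem:sign}
For all sufficiently large $L$, the law of $(X,Y)$ belongs to $\cP(r)$, and
\[
\chi_\beta=\frac{Q(\beta^T\xi>0,\ \zeta=1)}{\max(m_\beta,\theta)}.
\]
The Kullback--Leibler divergence of a sample of size $n$ from the sample obtained with $Q=Q_0$ and the same $z_0$ and $L$ is at most $(32k/\lambda)\,\mathrm{KL}(Q,Q_0)$, where $k=n/r$.
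\end{lemma}

\begin{proof}
The last claim follows from the data processing inequality and $nP(\Gamma\ge z_0)=32k/\lambda$.
The margins are continuous because $\Gamma$ is continuous and $\beta^T\xi\ne0$ almost surely.

Take $\|\beta\|_2=1$, and write $m=m_\beta$ and $D=-L^{-1}\log|\beta^T\xi|\ge0$.
Then $|\beta^TX|=e^{L(\Gamma-D)}$.
By \eqref{eq:logint} we can take $L$ so large that $E_QD\le\lambda^2$ for every $\beta$.
For $z\ge z_0$, Jensen's inequality gives
\begin{equation}\label{eq:tail}
\frac m{z+\lambda}\le P(\beta^TX\ge e^{Lz})=E_Q\frac{\I\{\beta^T\xi>0\}}{z+D}\le\frac mz.
\end{equation}
Also $P(Y\ge z)=\theta/z$, and both $P(\beta^TX\le-e^{Lz})$ and $P(Y\le-z)$ are at most $1/2$.

Let
\[
a=\bigl(\I\{\beta^T\xi>0\}/m,\ \I\{\zeta=1\}/\theta\bigr),\qquad D'=4+D/\lambda.
\]
Then $\|a\|\le2/\lambda$, $E_Q\|a\|=2$ and $E_Q(\|a\|D')\le10$.
Suppose that $\Gamma-D\ge z_0$.
If $\beta^T\xi>0$, then \eqref{eq:tail} gives $|1/U_\beta-\Gamma/m|\le1+D/\lambda$, and otherwise $1/U_\beta\le2$.
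If $\zeta=1$, then $1/V=\Gamma/\theta$, and otherwise $1/V\le2$.
Hence
\begin{equation}\label{eq:couple}
\|Z_\beta-\Gamma a\|\le D'\qquad\text{on }\{\Gamma-D\ge z_0\}.
\end{equation}
The same tail formulas show that $\|Z_\beta\|\le3\max(\Gamma,z_0)/\lambda$ always.

Fix $\rho\ge r/2\ge32$.
If $\|Z_\beta\|\ge\rho$ or $\Gamma\|a\|\ge\rho/2$, then $\Gamma\ge\lambda\rho/4\ge4z_0$.
So only the event $\{\Gamma\ge\lambda\rho/4\}$ matters below.
On it, $(\xi,\zeta)$ has law $Q$ and is independent of $\Gamma$.
By Markov's inequality, the part of this event where $D>\lambda\rho/8$ has probability at most $32/\rho^2$.
On the remaining part, \eqref{eq:couple} holds and $D'\le\rho/4$.

Let $g(z)$ be either $z_1+z_2$ or $\min(z_1,z_2)$.
On this remaining part, the events $\{g(Z_\beta)>\rho\}$ and $\{\Gamma g(a)>\rho\}$ differ only if $|\Gamma g(a)-\rho|\le D'$.
That has probability at most
\[
E_Q\left[\frac{2g(a)D'}{\rho^2-D'^2}\,\I\{D'\le\rho/4\}\right]\le\frac{30}{\rho^2}.
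\]
On the same part, $\Gamma\|a\|>\rho$ implies $|W_\beta-a_1/\|a\||\le2D'/\rho$.
This error has expectation at most $2E_Q(\|a\|D')/\rho^2\le20/\rho^2$.

For the vector $\Gamma a$ we have exactly
\[
\frac\rho2P\Bigl(\Gamma\|a\|>\rho,\ \frac{a_1}{\|a\|}\in\cdot\Bigr)
=\frac12E_Q\Bigl[\|a\|\,\I\Bigl\{\frac{a_1}{\|a\|}\in\cdot\Bigr\}\Bigr]=:H,
\]
and $\rho P\{\Gamma\min(a_1,a_2)>\rho\}=E_Q\min(a_1,a_2)$.
Consequently
\[
d(\mu_{\beta,\rho},H)\le41/\rho,\qquad|\chi_{\beta,\rho}-E_Q\min(a_1,a_2)|\le62/\rho.
\]
Thus $Z_\beta$ is regularly varying with $H_\beta=H$ and $\chi_\beta=E_Q\min(a_1,a_2)$, and the law lies in $\cP(r)$.
\end{proof}

Each application below involves finitely many laws $Q$, for which we use a common $L$.
We need two standard facts.

The first is a form of Fano's inequality.
Suppose that $m\ge2$ laws $P_i$ have divergence at most $\frac18\log m$ from a common law, and that the events $E_i$ are disjoint.
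Then $P_i(E_i)\le3/4$ for some $i$.
Otherwise, by data processing and convexity, the average divergence would be at least that of Bernoulli$(3/4)$ from Bernoulli$(1/m)$, which exceeds $\frac16\log m$.

The second is a Gilbert--Varshamov bound.
For integers $q\ge1$ and $M\ge16$, there is a family $\mathcal C(q,M)$ of at least $M^{q/4}$ subsets of $\{1,\dots,qM\}$, each of size $q$, with pairwise intersections of size at most $q/2$.
To see this, pick one element from each of $q$ blocks of size $M$.
Any such set shares more than $q/2$ elements with at most $2^qM^{q/2}$ of the $M^q$ candidates, so greedy selection works.

\subsection{The Term $s\log(ep/s)$}

There are $m\ge2$ unit vectors $\beta_1,\dots,\beta_m\in\cB_s$ with pairwise angles at least $\pi/3$ and $\log m\ge cs\log(ep/s)$.
If $p\ge16s$, normalize the indicator vectors of $\mathcal C(s,\lfloor p/s\rfloor)$.
Otherwise normalize a maximal subset of $\{-1,1\}^s$ with Hamming distances at least $s/4$.
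By Hoeffding's inequality it has at least $e^{s/8}$ elements.

Let $\xi$ be uniform on the unit ball, so that \eqref{eq:logint} holds.
Under $Q_i$, let $\zeta=1$ with conditional probability $\{1+\alpha\,\mathrm{sign}(\beta_i^T\xi)\}/2$.
Under $Q_0$, let this probability be $1/2$.
Lemma~\ref{lem:sign} applies with $\lambda=\theta=m_\beta=1/2$.
By rotational symmetry, under $Q_i$,
\[
\chi_\beta=\frac{1+\alpha}2-\frac\alpha\pi\,\angle(\beta,\beta_i).
\]
The divergence of the sample is at most $64k\alpha^2$.
Choose $\alpha^2=\min\{1,(\log m)/(512k)\}$.

Let $\gamma^{(i)}_\beta$ denote the value of $\gamma_\beta$ under $Q_i$.
The events $\{\gamma^{(i)}_{\check\beta}-\inf_\beta\gamma^{(i)}_\beta<\alpha/6\}$ are disjoint.
So are the events $\{\sup_\beta|\check\gamma_\beta-\gamma^{(i)}_\beta|<\alpha/6\}$, where $\check\gamma_\beta=\int|2w-1|\,d\check H_\beta(w)$.
Fano's inequality shows that both risks are at least $c\alpha$.
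This is the first claim of Theorem~\ref{thm:lower}.

\subsection{The Remaining Logarithm}

Let $s\ge3$ and $q=\lfloor(s-1)/2\rfloor\ge s/4$.
Let $M$ be an integer with $16\le M\le r/512$, and put $\ell=4qM+1$.
We place $\xi$ on the moment curve, the classical source of neighborly polytopes.
Let $\varphi(t)$ be the unit vector proportional to $(1,t,\dots,t^{p-1})$.
Then $\beta^T\varphi(t)$ has the sign of the polynomial $\psi_\beta(t)=\sum_j\beta_jt^{j-1}$.

Divide $(1,\ell+1)$ into unit cells.
Label them by repeating the pattern
\[
\text{separator},\quad\text{flank},\quad\text{core},\quad\text{flank}
\]
$qM$ times and ending with a separator.
Let $w(t)$ equal $-3$ on separators, $1$ on flanks and $0$ on cores.
Say that $\beta$ \emph{covers} a core if $\psi_\beta>0$ throughout its interior.
Covering a core will produce false alarms, but the flanks are arranged so that every nearly optimal $\beta$ must cover $q$ cores.
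The statistician then has to find the $q$ lightest ones.

\emph{The part with $\zeta=1$.}
Give this part mass one.
Draw $t$ uniformly, and put $\xi=\varphi(t)$ with probability $1/2+w(t)/12$ and $\xi=-\varphi(t)$ otherwise.
The mass of $\{\beta^T\xi>0\}$ is then
\[
h(\beta)=h_0+\frac1{6\ell}\int_{\{\psi_\beta>0\}}w(t)\,dt,
\]
where $h_0$ does not depend on $\beta$.
Both signs have conditional probability at least $1/4$, so $1/4\le h(\beta)\le3/4$.

Put $h^*=h_0+2q/(6\ell)$.
We claim that, for all $\beta\in\cB_s$,
\begin{equation}\label{eq:hits}
h(\beta)\le h^*,\qquad\text{and}\qquad h(\beta)\le h^*-\frac1{6\ell}\ \text{ if $\beta$ covers fewer than $q$ cores}.
\end{equation}
By Descartes' rule of signs, $\psi_\beta$ has at most $s-1$ positive roots, counted with multiplicity.
A root shared by two components of $\{\psi_\beta>0\}$ is multiple.
So at most $q$ components have both endpoints inside $(1,\ell+1)$.

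An interval that reaches an end of $(1,\ell+1)$ has $\int w\le0$.
An interval that contains exactly $j$ whole separators meets at most $2(j+1)$ flanks, so it has $\int w\le2-j\le2$.
An interval that contains no whole core either meets at most one flank, or meets two and contains the separator between them.
It therefore has $\int w\le1$.
These three observations prove \eqref{eq:hits}.

For $I\in\mathcal C(q,M)$, let $\beta_I$ be the coefficient vector of $-\prod_{i\in I}(t-l_i)(t-l_i-3)$, where $(l_i,l_i+3)$ consists of core $i$ and its two flanks.
This polynomial has degree $2q\le s-1$, so $\beta_I\in\cB_s$.
It is positive exactly on those $q$ intervals.
Hence $h(\beta_I)=h^*$, and in particular $1/4\le h^*\le3/4$.

\emph{The part with $\zeta=-1$.}
Here $\xi=\varphi(t)$.
Spread the mass
\[
(1-h^*)(1+\alpha\,\I\{i\notin I\})/q
\]
uniformly over core $i$, where $0<\alpha\le1$.
Let $f_I(\beta)$ be the mass that this part gives to $\{\beta^T\xi>0\}$.

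\emph{The laws.}
The two parts have total mass at most $2M$.
Normalize their sum to obtain $Q_I$, and define $Q_0$ in the same way with $I=\emptyset$.

To check \eqref{eq:logint}, note that by compactness $\max_t|\psi_\beta(t)|$ is bounded away from zero over unit vectors $\beta$.
By Remez's inequality, the set where $|\psi_\beta|\le y\max_t|\psi_\beta(t)|$ has length at most $4\ell y^{1/(p-1)}$.
Since $t$ has a bounded density, \eqref{eq:logint} follows.
Lemma~\ref{lem:sign} now applies with $\lambda=1/(8M)$, and under $Q_I$
\[
\chi_\beta=\frac{h(\beta)}{\max\{1,\,h(\beta)+f_I(\beta)\}}\le h(\beta).
\]
Since $f_I(\beta_I)=1-h^*$, the maximum of $\chi_\beta$ is $h^*$, attained at $\beta_I$.

Suppose that $\beta$ covers a set $J$ of $q$ cores, and put $y=\alpha|J\setminus I|/q\le1$.
Then $f_I(\beta)\ge(1-h^*)(1+y)$, so under $Q_I$
\begin{equation}\label{eq:regret}
\chi_\beta\le\frac{h^*}{1+(1-h^*)y}\le h^*-\frac{3\alpha}{32}\,\frac{|J\setminus I|}q.
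\end{equation}

Let $E_I$ be the event that $\zeta=-1$ and $t$ lies in a core of $I$.
Then $\omega=Q_0(E_I)\le1/M$.
With $\alpha'=\alpha/(1+\alpha)\le1/2$, we have $dQ_I/dQ_0=(1-\alpha'\I_{E_I})/(1-\alpha'\omega)$.
Bounding the divergence by the chi-squared divergence gives
\[
\mathrm{KL}(Q_I,Q_0)\le\frac{\alpha'^2\omega(1-\omega)}{(1-\alpha'\omega)^2}\le\frac{\alpha^2}M.
\]
The divergence of the sample is thus at most $256k\alpha^2$.
Fano's inequality applies to the family $\mathcal C(q,M)$ if we take
\[
\alpha^2=\min\{1,\ 2^{-13}(q\log M)/k\}.
\]

\emph{Estimation.}
If $r<2^{13}$, then $\Lambda(r)\le Cs\log(ep/s)$ and the first claim suffices.
Otherwise take $M=\lfloor r/512\rfloor$, so that $\log M\ge c\log r$.
For $I\ne I'$, \eqref{eq:regret} shows that the values of $\gamma_{\beta_I}$ under $Q_I$ and $Q_{I'}$ differ by at least $3\alpha/64$.
The events that all $\gamma_\beta$ are estimated with error less than $3\alpha/128$ are therefore disjoint for different $I$.
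Hence $\Rest\ge c\alpha$.
Combining this with the first claim gives the bound with $\Lambda(r)$.

\emph{Optimization.}
If $x<2^{15}$, the first claim again suffices.
Otherwise take $M=\lfloor x^{1/3}\rfloor$, which lies between $16$ and $r/512$.
Then $q^3M^2\log M\le s^3x\le k$.
So $\alpha\le1/(qM)$ and $1/(6\ell)\ge\alpha/30$.

Suppose that $\chi_{\check\beta}>h^*-\alpha/50$ under $Q_I$.
By \eqref{eq:hits}, $\check\beta$ covers at least $q$ cores.
Let $J$ be the first $q$ of them, a choice that does not depend on $I$.
By \eqref{eq:regret}, $|J\cap I|>3q/4$, and this can hold for at most one $I\in\mathcal C(q,M)$.
Fano's inequality gives $\Ropt\ge c\alpha$.
Combining this with the first claim gives the bound with $\Lambda(x)$, and Theorem~\ref{thm:lower} is proved. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

On $\cP(r)$ we have $B(r)\le201/r$ and $B_\chi(r)\le100/r$.
A weight as in (i) has $\bar B\le B(r)$, and its effective number of extremes lies between $k/4$ and $k$.
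Theorem~\ref{thm:main} therefore bounds both risks by $C\{\sqrt{\Lambda(r)/k}+1/r\}$.
For $2\le s\le k$, Theorem~\ref{thm:refit} also bounds $\Ropt$ by $C\{\sqrt{\Lambda(k/s)/k}+1/r\}$.
If $k\le n^{2/3}$, then $1/r\le k^{-1/2}$.
For $s=1$ the function $\Lambda$ is constant.
Part (i) now follows from Theorem~\ref{thm:lower}.

For (ii), let $x'=\min(r,k/s)$.
If $k\ge s^4$, then $k/s^3\ge k^{1/4}$, so $x'\le x^4$.
If $p\ge s^2$, then $x'\le s^2x$ and $\log s\le\log(p/s)$.
In either case $\Lambda(x')\le4\Lambda(x)$, so the bounds match.

Part (iii) follows from the same upper and lower bounds, because $1/r\to0$ and because $k/s\to\infty$ implies $(s/k)\log(k/s)\to0$. \qed

\end{document}
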